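# An Interference Measure for Wireless Networks without a Global Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which traffic a wireless network can serve if its links have only local clocks and acknowledgements. We consider single-hop stochastic traffic and protocols that know the network and the injection rates and may send dummy packets. Long-run expected queue lengths have to be bounded independently of the clock offsets.

For every monotone interference model, we determine the stability region up to its boundary. For the SINR model with threshold at least 1, arbitrary fixed powers and an arbitrary metric, we give an interference measure that approximates the best throughput on every instance. The factor is polylogarithmic in the number $m$ of links and in the ratio of the largest to the smallest positive rate. The measure is not linear, and it cannot be: already for uniform powers, linear measures with polynomially many rows can be off by $\Omega(\sqrt m/\log^2 m)$. Finally, we show that the worst-case throughput gain from a global clock is $(1+o(1))\,m/\ln m$.

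## 1 Introduction

Kesselheim [11] describes the traffic that a wireless network can sustain by a *linear interference measure*. There is a matrix $W$ such that injection rates $\lambda$ can be served if $\lVert W\lambda\rVert_\infty$ is small and cannot be served if it is large. For the usual power assignments in the SINR model, the two thresholds differ by a polylogarithmic factor.

His protocols need a global clock, and he gives an example to explain why. Many short links disturb one long link, while nothing disturbs the short ones. Their acknowledgements therefore carry no information, and they cannot agree on when to pause. This costs a factor of $m/(2\ln m)$ in throughput.

The example shows that $\lVert W\lambda\rVert_\infty$ is the wrong quantity when clocks are local. In this paper, we ask for the right one: *is there an interference measure for local clocks?*

Such a measure has to reflect two effects of interference. It destroys transmissions, but it is also the only way for one link to learn the time of another. If one additional link were able to disturb all the short links in the example, they could adopt its clock. So adding interference can increase the throughput by an almost linear factor.

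### 1.1 Our Contribution

All results refer to the model of Section 2. Traffic is single-hop, protocols may depend on the network and the rates, dummy packets are allowed, and the long-run queue bound may not depend on the clock offsets.

We first determine the stability region for arbitrary monotone interference (Theorem 1). Draw an arc from link $u$ to link $v$ if $u$ can change the outcome of a transmission on $v$. Call a strongly connected component without entering arcs a *root*. Local clocks turn out to be exactly as powerful as the following one-shot experiment: each root draws an independent random variable, and each link acts on the variables of the roots from which it can be reached.

This description involves arbitrary functions of overlapping sets of variables, and the region is not convex. Our main result, Theorem 6, is that in the SINR model it nevertheless has a simple approximate form. For each link $v$, split the traffic into one uncoordinated part and one part per root. The uncoordinated part pays its affectance on $v$, and the other parts pay the *sum* of their schedule lengths. Let $J(\lambda)$ be the cost of the cheapest split at the worst link. Then $1/J(\lambda)$ approximates the largest sustainable scaling of $\lambda$ within
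$$O\big(\log^{\alpha+1} m\cdot\log^2(m\kappa)\big).$$
Here, $\alpha$ is the path-loss exponent and $\kappa$ is the ratio of the largest to the smallest positive rate. This holds for every metric, every fixed power assignment and every threshold $\beta\ge1$. The proof shows that ALOHA, run by groups of links instead of single links, is optimal up to this factor.

Two further results complete the picture. With $k$ roots, a global clock gains at most a factor of $(1+o(1))\,k/\ln k$, and the worst case over all networks with $m$ links is $(1+o(1))\,m/\ln m$ (Section 5). For protocols that know the rates, this closes the gap between $m/(2\ln m)$ and $O(m)$ in [11], including the constant. Furthermore, no linear measure with polynomially many rows can replace $J$, even for uniform powers on a line (Section 6).

### 1.2 Related Work

The stability region under central control is due to Tassiulas and Ephremides [18]. Stable protocols for the SINR model with polylogarithmic guarantees were given by Kesselheim [11] and by Ásgeirsson, Halldórsson and Mitra [1]. Both use common time frames. To our knowledge, the example in [11] is the only earlier result on the throughput that acknowledgement-based SINR protocols must lose without them.

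Two special situations are well studied. Without any feedback, Massey and Mathys [14] determined the throughput region of the unsynchronized collision channel, and Fan et al. [6] extended this to directed collision graphs. In both cases it is the region of independent transmissions. We borrow their device of random offsets. Coprime periods are likewise familiar from protocol sequences [17].

The other situation is that feedback reaches everybody. Goldberg et al. [10] synchronize clocks on the multiple-access channel. Marden, Young and Pao [13] obtain optimal outcomes from payoff feedback under an interdependence condition, and Chaporkar and Proutiere [5] schedule optimally from interference measurements. Our subject is the range in between, where links know different, overlapping sets of clocks. Recent separations between global and local clocks [2, 4] concern a single shared channel.

Independent sources that are each visible to some of the parties are studied by Rosset, Gisin and Wolfe [16] and by Brice, Henzinger and Thejaswini [3]. Lemma 2 is their Carathéodory argument. Lemma 7 is in the spirit of Finner's inequality [8] and the tail bounds for read-$k$ families [9]. On the geometric side, we use the Ramsey partitions of Mendel and Naor [15]. Embedding into trees and decomposing them recursively was applied to SINR scheduling before by Fanghänel et al. [7].

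## 2 Formal Definition of the Model

There is a set $E$ of $m\ge2$ links. For each link $v$, certain subsets of $E\setminus\{v\}$ *block* $v$. The model is *monotone*: supersets of blocking sets are blocking, and the empty set is not. A transmission on $v$ succeeds if the other transmitting links do not block $v$. A set is *feasible* if all its members succeed when exactly this set transmits. Subsets of feasible sets are feasible, and so is the set of successful links in any slot.

We say that $u$ *influences* $v$ if $u$ belongs to an inclusion-minimal blocking set of $v$. Let $N(v)$ be the set of these links $u$. Whether $v$ is blocked depends only on the links in $N(v)$. The *influence graph* has an arc $(u,v)$ for each $u\in N(v)$. Its *roots* are the strongly connected components without entering arcs, numbered $1,\dots,k$.

Let $D_c$ be the set of links reachable from root $c$, including the root itself, and let $R(v)=\{c: v\in D_c\}$. This set is non-empty, and
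$$R(u)\subseteq R(v)\quad\text{for all }u\in N(v).\tag{1}$$

### 2.1 Protocols and Stability

Time is slotted. Link $v$ starts in an arbitrary slot $\tau_v\in\mathbb Z$, and in slot $t$ its clock shows $t-\tau_v$. Before starting, it is silent and receives no packets. Afterwards, a packet arrives in each slot with probability $\lambda_v$, independently of everything else.

A link decides whether to transmit based on its clock, its arrivals, its private coins and the outcomes of its own earlier transmissions. Its program may depend on its identity, the network and $\lambda$, but not on $\tau$. If its queue is empty, it may send a dummy packet. Let $Q_v(t)$ be its queue length at the beginning of slot $t$. A protocol is *stable* if there is a constant $B$ such that $\limsup_{t\to\infty}\mathbf E[Q_v(t)]\le B$ for all $v$ and all $\tau$.

For a non-zero vector $\lambda\ge0$, we set
$$\chi_{\rm loc}(\lambda)=\inf\{t>0:\text{there is a stable protocol for }\lambda/t\}.$$

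A *cover* of $\lambda$ assigns weights $x_F\ge0$ to feasible sets such that $\sum_{F\ni u}x_F=\lambda_u$ for all $u$. Let $\chi(\lambda)$ be the least total weight of a cover, that is, the fractional schedule length. It is the counterpart of $\chi_{\rm loc}$ for a global clock [18].

If we only have $\sum_{F\ni u}x_F\ge\lambda_u$, we can move weight from sets $F$ to $F\setminus\{u\}$ until equality holds. We call this *trimming*.

### 2.2 The SINR Model

Each link $v$ has a sender $s_v$ and a receiver $r_v\ne s_v$ in a metric space, and a fixed power $p(v)$. We are given a constant $\alpha>0$, a threshold $\beta\ge1$ and noise $\nu\ge0$, with $p(v)/d(s_v,r_v)^\alpha>\beta\nu$ for all $v$. Put
$$\sigma_v=p(v)^{1/\alpha},\qquad \rho_v=\Big(\frac{p(v)}{\beta\, d(s_v,r_v)^\alpha}-\nu\Big)^{-1/\alpha}.$$
In this notation, the SINR condition says that $X$ blocks $v$ if and only if $\sum_{u\in X}(\sigma_u\rho_v/d(s_u,r_v))^\alpha>1$. The *affectance* is
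$$a(u,v)=\min\Big\{1,\Big(\frac{\sigma_u\rho_v}{d(s_u,r_v)}\Big)^\alpha\Big\},\qquad a(X,v)=\sum_{u\in X}a(u,v).$$
As $\beta\ge1$, we have $d(s_v,r_v)\le\sigma_v\rho_v$ and hence $a(v,v)=1$. A set $X\not\ni v$ that does not block $v$ has $a(X,v)\le1$. Conversely, a set with $a(X,v)<1$ does not block $v$.

## 3 The Stability Region for Local Clocks

We start by removing time, queues and feedback from the problem.

**Definition 1.** A *strategy* consists of independent random variables $U_1,\dots,U_k$ and, for each link $v$, a rule that decides from $(U_c)_{c\in R(v)}$ whether $v$ transmits. Its *success vector* lists the probabilities with which the links transmit successfully. We let $\Lambda$ be the set of non-negative vectors that are dominated by a success vector.

A link $v$ may also use private coins, because they can be included in $U_c$ for any $c\in R(v)$. By (1), the success of $v$ depends only on $(U_c)_{c\in R(v)}$.

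**Theorem 1.** *In every monotone interference model, the closure of the set of rate vectors that have a stable protocol is $\Lambda$. Furthermore, $\chi_{\rm loc}(\lambda)=\min\{t:\lambda/t\in\Lambda\}$.*

The theorem follows from the next three lemmas.

**Lemma 2.** *Each success vector is attained by a strategy in which every $U_c$ takes at most $m+1$ values. The set $\Lambda$ is compact.*

*Proof.* Fix $c$. The success vector is the mean of the conditional success vector given $U_c$. By Carathéodory's theorem, it is a convex combination of $m+1$ values of this random vector. Redistribute $U_c$ accordingly, and repeat this for each root. Now there are finitely many choices for the rules. For each of them, the success vector is a continuous function on a product of simplices. ∎

### 3.1 From Protocols to Strategies

**Lemma 3.** *If $\lambda$ has a stable protocol, then $\lambda\in\Lambda$.*

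*Proof.* Fix $n\in\mathbb N$ and choose a root $c(v)\in R(v)$ for each link $v$. Draw $T_1,\dots,T_k$ independently and uniformly from $\{1,\dots,n^2\}$, and start link $v$ in slot $T_{c(v)}$. Let $U_c$ consist of $T_c$ and of the coins and arrivals, indexed by local time, of all links with $c(v)=c$. These variables are independent.

The action of $v$ in slot $t$ is determined by its start time, coins and arrivals and by the earlier actions in $N(v)$. By (1) and induction on $t$, it is a function of $(U_c)_{c\in R(v)}$. So the vector $\mu(t)$ of success probabilities in slot $t$ lies in $\Lambda$.

Slot $t+j$ under the start times $(T_c)$ is the same as slot $t$ under $(T_c-j)$. These two distributions of start times have total variation distance at most $kj/n^2$. Hence $\mu_v(t+j)\le\mu_v(t)+k/n$ for $0\le j<n$.

Only finitely many vectors of start times occur. So for large $t$ we have $\mathbf E[Q_v(t+n)]\le B+1$ for all $v$. A packet arriving in one of the slots $t,\dots,t+n-1$ is either delivered in these slots or still queued afterwards. This gives
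$$n\lambda_v\le\sum_{j=0}^{n-1}\mu_v(t+j)+B+1\le n\mu_v(t)+k+B+1 .$$
Letting $n\to\infty$, the lemma follows from compactness. ∎

### 3.2 From Strategies to Protocols

For the converse, each root broadcasts a counter by means of interference. The difficulty is that $u$ may be able to disturb $v$ only with the help of links whose clocks it never learns. We give all links coprime periods, so that every combination of helpers occurs without being arranged.

**Lemma 4.** *If $\lambda\in\Lambda$ and $0<\varepsilon<1$, then $(1-\varepsilon)\lambda$ has a deterministic stable protocol.*

*Proof.* Take a strategy as in Lemma 2 with success vector $\mu\ge\lambda$. Let $H\ge k+2$ be a large integer. Choose distinct primes of size at least $H^2$, namely $P_c$ for each root and $q_v$ for each link. Let $M$ be their product. Fix maps $g_c$ on $\mathbb Z_{P_c}$ such that $g_c$ applied to a uniform residue is within total variation distance $(m+1)/P_c$ of $U_c$.

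In each root $c$, choose a leader and a tree in the influence graph that is directed away from the leader and spans $D_c$. Let $C_c$ be the leader's clock modulo $P_c$. Each $v\in D_c$ keeps an estimate of $C_c$, which advances by one in each slot. The leader uses the true value.

The *phase* of $v$ is its clock modulo $q_v$. It determines the action of $v$ as follows.

- In the *on-phases* $0,\dots,H-1$, the link transmits.
- In the *off-phases*, which are $q_v-1$ and the positive multiples of $H$, it is silent.
- In phase $H+c$ for $c\in R(v)$, it transmits if and only if its estimate of $C_c$ is $0$.
- In all other phases, it follows the strategy, with $U_c$ replaced by $g_c$ of its estimate of $C_c$.

The first three rules take up at most $H+(q_v/H+1)+k\le 3q_v/H$ phases.

A *hypothesis* of $v$ specifies for each $u\in N(v)$ the difference between the clocks of $u$ and $v$ modulo $q_u$. It is *refuted* in a slot if $v$ succeeds although the links that the hypothesis places in an on-phase form a blocking set.

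**Claim 5.** *In any $M$ consecutive slots after all links have started, exactly the false hypotheses are refuted.*

*Proof.* By monotonicity, the true hypothesis is never refuted. Consider one that is wrong about $u$, and let $A\ni u$ be a minimal blocking set of $v$. The only $H$ cyclically consecutive phases without an off-phase are $0,\dots,H-1$. So the hypothesis mistakes some off-phase of $u$ for an on-phase.

By the Chinese remainder theorem, there is a slot in which $u$ is in this phase, $v$ is in an on-phase, the hypothesis places all of $A\setminus\{u\}$ in on-phases, and all of $N(v)\setminus A$ is truly in off-phases. The transmitting links of $N(v)$ then form a subset of $A\setminus\{u\}$. So $v$ succeeds, which refutes the hypothesis. ∎

Whenever the last $M$ slots leave exactly one hypothesis unrefuted, $v$ uses it to read the counters. For each $c\in R(v)$ of which $v$ is not the leader, let $u$ be its parent in the tree of $c$. Fix a minimal blocking set $A\ni u$ of $v$. Consider the slots in which, according to the hypothesis, $v$ and $A\setminus\{u\}$ are in on-phases, $N(v)\setminus A$ is in off-phases, and $u$ is in phase $H+c$. If $v$ fails in such a slot, it resets its estimate of $C_c$ for this slot to $0$.

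From slot $\max_u\tau_u+M$ on, all links use the true hypothesis. Then $v$ fails in such a slot exactly if the estimate of $u$ is $0$. Once the estimate of $u$ is permanently correct, every reset by $v$ is correct. By the Chinese remainder theorem, a reset happens within $M$ slots. By induction along the trees, all estimates are correct from slot $\max_u\tau_u+(m+1)M$ on.

From then on, the transmissions have period $M$. In a uniformly random slot of a period, the counters $C_c$ are independent and uniform. So link $v$ succeeds in $b_v$ slots per period, where
$$\frac{b_v}{M}\ \ge\ \mu_v-\frac{3m}{H}-\frac{k(m+1)}{H^2}.$$
For large $H$, this gives $b_v\ge b:=(1-\varepsilon/2)\lambda_vM$ for each $v$ with $\lambda_v>0$.

Over one period, the queue length of such a link changes from $Q$ to $Q'\le\max\{Q-b,0\}+Z$. Here, $Z\le M$ is independent of $Q$ and has mean $(1-\varepsilon)\lambda_vM<b$. For small $\eta>0$, we have $\gamma:=\mathbf E[\mathrm e^{\eta(Z-b)}]<1$ and
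$$\mathbf E[\mathrm e^{\eta Q'}]\le\gamma\,\mathbf E[\mathrm e^{\eta Q}]+\mathrm e^{\eta M}.$$
This bounds $\limsup_t\mathbf E[Q_v(t)]$ independently of $\tau$. ∎

## 4 An Interference Measure for the SINR Model

Let $E_+=\{v:\lambda_v>0\}$, and let $\kappa$ be the ratio of the largest to the smallest rate in $E_+$.

**Definition 2.** For a link $v$, let
$$J_v(\lambda)=\min\Big\{\sum_{u\in E}a(u,v)\,\lambda^0_u+\sum_{c=1}^k\chi(\lambda^c)\Big\}.$$
The minimum is over all decompositions $\lambda=\lambda^0+\lambda^1+\dots+\lambda^k$ into non-negative vectors such that $\lambda^c$ vanishes outside $D_c$ for $c\ge1$. We set $J(\lambda)=\max_{v\in E_+}J_v(\lambda)$.

In the example from the introduction, each short link is a root, and the long link is charged the sum of their rates. If the short links had a common root, it would be charged only the maximum.

**Theorem 6.** *In the SINR model with $\beta\ge1$, for every metric, every fixed power assignment and every non-zero $\lambda\ge0$,*
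$$\frac{J(\lambda)}{O(\log^2(m\kappa))}\ \le\ \chi_{\rm loc}(\lambda)\ \le\ O(\log^{\alpha+1}m)\cdot J(\lambda).$$
*The hidden constants depend only on $\alpha$.*

We call a feasible subset of some $D_c$ a *coalition*. Writing out the covers in Definition 2, $J_v(\lambda)$ is the value of the linear program
$$\min\ \sum_u a(u,v)z_u+\sum_F x_F\quad\text{s.t.}\quad z_u+\sum_{F\ni u}x_F\ge\lambda_u\ \text{ for all }u,\qquad x,z\ge0,\tag{2}$$
where $F$ ranges over the coalitions.

### 4.1 Lower Bound

A dual solution of (2) is a weighting of the links under which every coalition has weight at most 1. We show that the total weight of the successful links is then rarely much smaller than its mean. On the other hand, it has to be small whenever $v$ succeeds.

The bounds in [8, 9] do not suffice for this purpose. A root may be seen by links of large total weight, and we only control the weight of those that succeed simultaneously.

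**Lemma 7.** *Let $U_1,\dots,U_k$ be independent, and let $S_u\in\{0,1\}$ be a function of $(U_c)_{c\in R(u)}$. Let $y\ge0$ be such that $\sum_{u\in D_c}y_uS_u\le1$ holds for each $c$ and each outcome. Then, for $\zeta>1$ and $\theta=1-1/\zeta$,*
$$\mathbf E\Big[\exp\Big(-\theta\sum_u y_uS_u\Big)\Big]\le\exp\Big(-\theta\sum_u y_u\,\mathbf E[S_u]^\zeta\Big).$$

*Proof.* Let $h^c_u=\mathbf E[S_u\mid U_1,\dots,U_c]$ and $\Phi_c=\sum_u y_u(h_u^c)^\zeta$. The claim is that $\mathbf E[\mathrm e^{-\theta\Phi_k}]\le\mathrm e^{-\theta\Phi_0}$. So it suffices to show that $\mathrm e^{-\theta\Phi_c}$ is a supermartingale.

Fix $U_1,\dots,U_{c-1}$. For $u\notin D_c$, independence gives $h^c_u=h_u^{c-1}$. For the remaining terms, consider the seminorm
$$\lVert h\rVert=\Big(\sum_{u\in D_c}y_u|h_u|^\zeta\Big)^{1/\zeta}.$$
Since $0\le h_u^c\le1$, we have $\lVert h^c\rVert^\zeta\le\sum_{u\in D_c}y_uh^c_u\le1$.

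The function $f(t)=\exp(-\theta t^\zeta)$ is decreasing. It is concave on $[0,1]$, because $\theta\zeta=\zeta-1$ yields $f''(t)=(\zeta-1)^2t^{\zeta-2}(t^\zeta-1)f(t)$. Taking expectations over $U_c$ and applying Jensen's inequality twice, we get
$$\mathbf E\big[f(\lVert h^c\rVert)\big]\le f\big(\mathbf E\lVert h^c\rVert\big)\le f\big(\lVert\mathbf E h^c\rVert\big)=f\big(\lVert h^{c-1}\rVert\big).$$
Multiplying by the factors for $u\notin D_c$ completes the proof. ∎

*Proof of the lower bound in Theorem 6.* Scale $\lambda$ such that $\chi_{\rm loc}(\lambda)=1$. By Theorem 1, there is a strategy whose success indicators $S_u$ satisfy $\mathbf E[S_u]\ge\lambda_u$.

If all links transmit independently with probability $1/m$, each succeeds with probability at least $1/(\mathrm em)$. So $\chi_{\rm loc}(\lambda)=1$ implies $\max_u\lambda_u\ge1/(\mathrm em)$. With $L=\ln(\mathrm em\kappa)$, we thus have $\lambda_u\ge\mathrm e^{-L}$ for all $u\in E_+$.

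Fix $v\in E_+$. By duality in (2), we have $J_v(\lambda)=\sum_uy_u\lambda_u$ for some $y$ with
$$0\le y_u\le a(u,v)\ \text{ for all links }u,\qquad\sum_{u\in F}y_u\le1\ \text{ for all coalitions }F.$$
The successful links in $D_c$ always form a coalition, so Lemma 7 applies. We use $\zeta=1+1/L$, for which $\theta=1/(L+1)$ and $\lambda_u^\zeta\ge\lambda_u/\mathrm e$.

Whenever $v$ succeeds, the set $X$ of transmitting links satisfies $\sum_uy_uS_u\le a(X,v)\le2$. Therefore
$$\mathrm e^{-L}\,\mathrm e^{-2\theta}\le\mathbf E\Big[\exp\Big(-\theta\sum_uy_uS_u\Big)\Big]\le\exp\big(-\theta J_v(\lambda)/\mathrm e\big).$$
That is, $J_v(\lambda)\le\mathrm e\,(L^2+L+2)$. ∎

### 4.2 Random Access by Coalitions

For the upper bound, each coalition acts like a single ALOHA station. However large it is, it can ruin a slot only once. Accordingly, we define the *load* of a cover $x$ on a link $w$ as
$$\sum_Fx_F\min\{1,a(F,w)\}.$$
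Trimming does not increase any load.

**Lemma 8.** *If $\lambda$ has a cover by coalitions whose load on each link of $E_+$ is at most $I$, then $\chi_{\rm loc}(\lambda)\le32I$.*

*Proof.* A non-empty coalition of positive weight contains a link of $E_+$, so $x_F\le I$. Let each such coalition *fire* independently with probability $x_F/(4I)$. This coin is made part of $U_c$ for a root with $F\subseteq D_c$. In addition, each link tosses a private coin that shows heads with probability $1/4$. It transmits if its coin shows heads and it belongs to a coalition that fires.

Fix $v$ and $F\ni v$, and let
$$Z_F=\sum_{\substack{u\in F\setminus\{v\}\\ u\text{ has heads}}}a(u,v)+\sum_{\substack{F'\ne F\\ F'\text{ fires}}}\min\{1,a(F',v)\}.$$
The first sum has mean at most $1/4$ because $F$ is feasible. The second has mean at most $1/4$ by the load bound. So $Z_F<1$ holds with probability at least $1/2$, independently of the coins of $F$ and $v$.

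Consider the event that $F$ fires, $v$ has heads and $Z_F<1$. Then no term of the second sum is truncated. So the other transmitting links have affectance less than 1 on $v$, and $v$ succeeds. Moreover, no other coalition containing $v$ fires, so these events are disjoint for different $F$. Thus $v$ succeeds with probability at least
$$\sum_{F\ni v}\frac{x_F}{4I}\cdot\frac14\cdot\frac12=\frac{\lambda_v}{32I}.$$
Theorem 1 yields the claim. ∎

### 4.3 Combining the Decompositions

In Definition 2, each link chooses its own decomposition, whereas Lemma 8 needs one cover that suits all links. This is where the geometry comes in. We arrange the links in a tree along which affectance approximately decreases.

Recall that an *ultrametric* is a metric satisfying $d'(x,z)\le\max\{d'(x,y),d'(y,z)\}$. The following is Theorem 3.2 of [15] with padding $1/(16\log_2n)$, combined with the proof of Lemma 2.1 there.

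**Theorem 9 (Mendel and Naor).** *On every metric space with $n\ge2$ points there is a random ultrametric $d'\ge d$ with the following property. For each point $x$, with probability at least $1/2$, we have $d'(x,y)\le128\log_2n\cdot d(x,y)$ for all $y$ simultaneously.*

Let $K=128\log_2(2m)$. Given a tree on $E_+$, we call a link $u$ *good* if $a(u,w)\le K^\alpha a(u,v)$ holds for all $w\in E_+$ and all $v$ on the path from $u$ to $w$.

**Lemma 10.** *There is a random tree on $E_+$ in which each link is good with probability at least $1/2$.*

*Proof.* Apply Theorem 9 to the senders and receivers. Order $E_+$ by non-increasing $\rho_v$. For each link $w$ except the first, let its parent $\pi(w)$ be an earlier link $v$ that minimizes $d'(r_w,r_v)/\rho_v$.

We first show that for each point $s$ and each $t>0$, the set
$$A(s,t)=\{v\in E_+:d'(s,r_v)\le t\rho_v\}$$
is connected in this tree. Let $v$ be its first member and $w$ any other member. Since $\rho_w\le\rho_v$, we have $d'(r_w,r_v)\le\max\{t\rho_w,t\rho_v\}=t\rho_v$. By the choice of the parent, this implies $d'(r_w,r_{\pi(w)})\le t\rho_{\pi(w)}$. Hence
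$$d'(s,r_{\pi(w)})\le\max\{t\rho_w,\,t\rho_{\pi(w)}\}=t\rho_{\pi(w)}.$$
So $\pi(w)\in A(s,t)$, and following parents leads from $w$ to $v$ inside the set.

Now suppose that $d'(s_u,y)\le Kd(s_u,y)$ for all $y$, which has probability at least $1/2$. Given $w$, let $t=\max\{\sigma_u,\,d(s_u,r_w)/\rho_w\}$, so that $a(u,w)=(\sigma_u/t)^\alpha$. The set $A(s_u,Kt)$ contains $w$. It also contains $u$, because $d(s_u,r_u)\le\sigma_u\rho_u$. So it contains each $v$ on the path between them. For such $v$ we get $d(s_u,r_v)\le Kt\rho_v$, and thus
$$a(u,v)\ge\big(\sigma_u/(Kt)\big)^\alpha=K^{-\alpha}a(u,w).\qquad∎$$

**Lemma 11.** *There is a cover of $\lambda$ by coalitions whose load on each link of $E_+$ is at most $4(1+\log_2m)(1+K^\alpha)J(\lambda)$.*

*Proof.* Write $J=J(\lambda)$ and $h=1+\log_2m$. For each $v\in E_+$, fix an optimal solution $(z^v,x^v)$ of (2). Call $u\in E_+$ *$v$-light* if $z^v_u\ge\lambda_u/2$, and *$v$-heavy* otherwise. Then
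$$\sum_{u\ v\text{-light}}a(u,v)\lambda_u\le2J.\tag{3}$$
Furthermore, the weights $2x^v$ sum up to at most $2J$ and give each $v$-heavy link $u$ at least $\lambda_u$.

Fix a tree from Lemma 10. Pick a vertex whose removal leaves components of at most half the size, and declare it a *hub* of all vertices of the current tree, including itself. Remove it and recurse on the components. In this way, each link obtains a list of at most $h$ hubs. For any links $u$ and $w$, the common hubs form a non-empty initial segment of both lists. The last common hub lies on the path from $u$ to $w$.

We now cover the rates of the good links. Assign each good link $u$ to the first hub $v$ in its list for which it is $v$-heavy, if there is one. Let $G_v$ be the set of links assigned to $v$. Cover their rates by the coalitions $F\cap G_v$ with weights $2x_F^v$, and trim. Cover each unassigned good link $u$ by $\{u\}$ with weight $\lambda_u$.

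Consider the load on a link $w\in E_+$. The coalitions used for the sets $G_v$ with $v$ a hub of $w$ have total weight at most $2hJ$. So they contribute at most this much.

All other coalitions together contribute at most $\sum_u a(u,w)\lambda_u$, where $u$ ranges over the good links not assigned to a hub of $w$. For such a link $u$, let $v$ be the last common hub of $u$ and $w$. Then $u$ is $v$-light, since otherwise it would have been assigned to $v$ or to an earlier hub, which is also a hub of $w$. As $u$ is good, we have $a(u,w)\le K^\alpha a(u,v)$. Summing (3) over the hubs of $w$ bounds this contribution by $2hK^\alpha J$.

So the load on $w$ is at most $2h(1+K^\alpha)J$ for every tree. Each link is good with probability at least $1/2$. Taking twice the expected weights and trimming therefore gives the required cover. ∎

Lemmas 8 and 11 yield the upper bound, which completes the proof of Theorem 6.

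We can evaluate $J$ approximately by using any linear measure for the global clock. Replacing $\chi(\lambda^c)$ by $\lVert W\lambda^c\rVert_\infty$ turns Definition 2 into a linear program with $O(m^2)$ variables and constraints.

**Corollary 12.** *In the setting of Theorem 6, suppose we are given the influence graph, the affectances, and a non-negative $m\times m$ matrix $W$ with $\chi(\lambda)/g\le\lVert W\lambda\rVert_\infty\le g\,\chi(\lambda)$ for all $\lambda\ge0$. Then $\chi_{\rm loc}(\lambda)$ can be approximated within $O(g^2\log^{\alpha+1}m\,\log^2(m\kappa))$ in polynomial time.*

For monotone sublinear powers with received signal strengths at least $2\beta\nu$, such a matrix with $g=O(\log m)$ is provided by [11, Section 6.1] and [12].

## 5 The Price of Local Clocks

Next, we compare local clocks with a global one. The loss can be bounded in terms of the number of roots alone.

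**Theorem 13.** *In every monotone interference model with one root, $\chi_{\rm loc}=\chi$. With $k\ge2$ roots,*
$$\chi(\lambda)\le\chi_{\rm loc}(\lambda)\le\frac{\chi(\lambda)}{1-k^{-1/(k-1)}}=(1+o(1))\frac{k}{\ln k}\,\chi(\lambda).$$

*Proof.* We have $\chi\le\chi_{\rm loc}$ because the successful links of a strategy form a random feasible set.

Now let $\chi(\lambda)=1$. Then there is a random feasible set that contains each $v$ with probability $\lambda_v$. Each root $c$ draws its own copy $F_c$ of this set and is independently *active* with probability $q$. Link $v$ transmits if $v\in F_c$ for some active $c\in R(v)$.

Suppose that exactly one root $c\in R(v)$ is active and that $v\in F_c$. By (1), all transmitting links of $N(v)$ belong to $F_c$, so $v$ succeeds. With $j=|R(v)|$, this happens with probability $j(1-q)^{j-1}\cdot q\lambda_v$.

For $k=1$, take $q=1$. Otherwise, take $q=1-k^{-1/(k-1)}$. The function $j\mapsto j(1-q)^{j-1}$ is log-concave and equals 1 at $j=1$ and at $j=k$. So it is at least 1 in between, and $q\lambda\in\Lambda$. ∎

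For lower bounds, we use the following networks. The case $b=0$ has the blocking structure of Kesselheim's example.

**Lemma 14.** *Let $\alpha>0$, $\beta\ge1$, $\nu=0$, $n\ge3$ and $b\ge0$. There is an SINR network on the line with uniform powers that consists of a link $z$ and $n$ groups of links numbered $0,\dots,b$, with the following properties.*

1. *Link $0$ of a group is never blocked. Link $j\ge1$ is blocked if and only if the links $0,\dots,j-1$ of its group all transmit. Link $z$ is blocked by each single other link.*
2. *If each group contains a link of rate $1$ and $\lambda_z=\delta\in(0,1]$, then $\chi_{\rm loc}(\lambda)\ge n/\ln(n/\delta)$.*

*Proof.* Let all powers be 1. Suppose we have a network in which no SINR condition holds with equality, for any set of transmitting links. For $j\ge1$, add a link with its receiver at $x$ and its sender at $x+x(\beta(j-\frac12))^{-1/\alpha}$. It tolerates interference $(j-\frac12)x^{-\alpha}$.

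As $x\to\infty$, each old sender contributes $(1+o(1))x^{-\alpha}$ at the new receiver, while the contribution of the new sender at the old receivers tends to 0. So for large $x$, the new link is blocked exactly by the sets of at least $j$ old links, it influences no old link, and still no condition holds with equality.

We build a group by applying this step for $j=1,\dots,b$, starting from a single link. We then place $n$ copies so far apart that they do not influence each other, and add $z$ using $j=1$. This gives the first property.

The roots are the links numbered 0, so in any strategy different groups act independently. Let $\lambda/t\in\Lambda$. Each group is silent with probability at most $1-1/t$, and hence $\delta/t\le\mathrm e^{-n/t}$. If $t\le n$, this gives $t\ge n/\ln(n/\delta)$. If $t>n$, the bound is trivial. ∎

**Corollary 15.** *The supremum of $\chi_{\rm loc}(\lambda)/\chi(\lambda)$ over all monotone networks with $m$ links and all $\lambda$ is $(1+o(1))\,m/\ln m$. The same holds for SINR networks with uniform powers.*

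*Proof.* The factor in Theorem 13 increases with $k$, and $k\le m$. For the lower bound, take $b=0$ and $n=m-1$. Give rate $\delta=1/\ln n$ to $z$ and rate 1 to all other links. Then $\chi(\lambda)=1+\delta$, whereas $\chi_{\rm loc}(\lambda)\ge n/\ln(n\ln n)$. ∎

The same network shows that the factor in Theorem 6 has to depend on $\kappa$. For $\delta=2^{-n}$, we have $J(\lambda)\ge n$. However, $\chi_{\rm loc}(\lambda)\le2$, because $z$ can transmit always and each other link with probability $1/2$.

## 6 Limits of Linear Interference Measures

The measure $J$ adds up schedule lengths, each of which behaves like a maximum. We now show that a maximum of few linear functions cannot imitate this, even when $\kappa\le m$.

**Theorem 16.** *For infinitely many $m$, there is an SINR network with $m$ links on the line and uniform powers that has the following property. Let $W$ be a non-negative matrix with $\ell$ rows such that*
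$$\chi_{\rm loc}(\lambda)/\gamma\le\lVert W\lambda\rVert_\infty\le\chi_{\rm loc}(\lambda)\qquad\text{for all }\lambda\in\{1/m,\,1\}^E.$$
*Then $\gamma=\Omega\big(\sqrt m/(\log m\cdot\log 2\ell)\big)$.*

*Proof.* Use Lemma 14 with $b=n$, so that $m=n(n+1)+1$. For $S\subseteq E$, let $\lambda^S$ be 1 on $S$ and $1/m$ elsewhere. Let $G_c$ consist of the links $1,\dots,n$ of group $c$. This set is a coalition.

Let all of $G_c$ transmit together with probability $1/2$, and let each other link transmit independently with probability $1/m$. This strategy shows $\chi_{\rm loc}(\lambda^{G_c})\le2\mathrm e$. For a row $\omega$ of $W$, write $\omega(S)=\sum_{u\in S}\omega_u$. It follows that $\omega(G_c)\le2\mathrm e$ for all $c$ and that $\omega(E)/m\le2\mathrm e$.

Now let $S$ contain one link from each $G_c$, chosen independently and uniformly. Then $Z_\omega=\omega(S)/(2\mathrm e)$ is a sum of independent variables in $[0,1]$ with total mean at most 1. So $\mathbf E[\mathrm e^{Z_\omega}]\le\mathrm e^{\mathrm e-1}<\mathrm e^2$. Summing over the rows, we find a set $S$ with $Z_\omega\le2+\ln\ell$ for all $\omega$. For this set,
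$$\lVert W\lambda^S\rVert_\infty\le\max_\omega\big(\omega(E)/m+\omega(S)\big)\le2\mathrm e\,(3+\ln\ell).$$
On the other hand, Lemma 14 gives $\chi_{\rm loc}(\lambda^S)\ge n/\ln(nm)$. ∎

## 7 Discussion and Open Problems

We have seen that acknowledgements let links share the clocks of their roots and nothing more. In the SINR model, it is enough to exploit this in the simplest way, by letting coalitions transmit at random, if one accepts the factor in Theorem 6.

Our protocols are designed for a known network and known rates, which is more information than the protocols in [11] use. The impossibility results hold all the more with less information or without dummy packets. It remains open how much of $\Lambda$ can be reached if each link knows only its own rate. We have also optimized throughput only. The period in Lemma 4 is exponential in $m$, and polynomial bounds on synchronization time and latency would be desirable.

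Finally, Corollary 12 takes the influence graph as part of the input. In the SINR model, deciding whether an arc is present is a question of subset-sum type, and an arc may rely on a very small change in interference. It would be interesting to find the corresponding theory for channels with random fading, where every link influences every other one but weak influence takes a long time to detect.
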